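# Optimal Certificates for Diffusion-Guided Imitation Learning from the Expert-Side Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-Guided Adversarial Imitation Learning (DGAIL) comes with a certificate: its game value bounds the diffusion Fisher divergence between learner and expert. That bound is linear in the error of the pre-trained score network on the *learner's* states, which pre-training does not control. We remove this term. If the demonstrations are bounded and the denoiser is clipped, the divergence of every policy is at most a constant times the sum of the game value, a discriminator error, and the *squared* score error on the *expert's* states. A variant covers unbounded experts. The bound holds on any finite noise schedule and in any dimension, with no discretization or mixing error. We also determine the order of the best constant. Let $\kappa$ be the largest signal-to-noise ratio and $\Gamma$ the largest gap between consecutive ratios. Under likelihood weighting, the best constant is $\Theta(\kappa)$ when $\Gamma\le1$, and its logarithm has order $\log\kappa+\Gamma$ in general. If an additive error $e^{-L}$ is tolerated, then $\Theta(\sqrt{\kappa\min\{L,\kappa\}}/\log\kappa)$ noise levels are necessary and sufficient for a polynomial constant.

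## 1 Introduction

Adversarial imitation learning trains a policy against a discriminator that compares its states with an expert's (Ho & Ermon, 2016). In DGAIL (Anonymous, 2027), the discriminator is a vector field and the expert is represented by a frozen score network $s_\psi$. The main result of that paper, its Theorem 2, states that for every policy $\pi$, with high probability,

$$D_F(\rho_\pi\|\rho_E)\le \widetilde G_{\psi,M}(\pi)+2B_f(\pi)\,\epsilon_{\rm score}(\pi)+\epsilon_{\mathcal F}(\pi)^2+\epsilon_{\rm H}. \tag{1}$$

Here $D_F$ is the diffusion Fisher divergence and $\widetilde G_{\psi,M}$ is the game value. The quantity $B_f$ is the radius of the discriminator class, $\epsilon_{\mathcal F}$ is its approximation error, and $\epsilon_{\rm H}$ is a trace-estimation error.

The difficulty is $\epsilon_{\rm score}(\pi)$, the error of $s_\psi$ on the states that $\pi$ visits. The network is fitted to demonstrations, so nothing makes it accurate where a poor policy goes. It may even equal that policy's own score there, leaving the discriminator nothing to detect.

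In this paper we prove

$$D_F(\rho_\pi\|\rho_E)\le 40K\Big(\widetilde G_{\psi,M}(\pi)+\epsilon_{\rm score}(\pi_E)^2+\epsilon_\circ(\pi)^2+\epsilon_{\rm H}\Big), \tag{2}$$

where $K$ is an explicit function of the schedule and $\epsilon_\circ$ is a discriminator error. The score error is now squared and measured on the expert, so it is the excess risk of pre-training. The radius $B_f$ is gone. We need a mild condition on the expert and the network, and only a finite second moment for the learner. We show that some such condition is necessary, and we prove lower bounds on the constant for every schedule.

## 2 Related Work

**Score-based imitation.** The DGAIL objective is a diffused form of the regularized Stein discrepancy (Hu et al., 2018; Grathwohl et al., 2020). After (1), the closest guarantee is that of Wu et al. (2025), who already use the expert-side score error. Their theorem bounds the imitation gap rather than $D_F$. It uses a continuum of noise levels, assumes Lipschitz scores for all policies, and folds discretization into its error terms.

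**Finite noise schedules.** If one network is accurate for two distributions, a sampling guarantee and the triangle inequality show that they are close in Hellinger distance. Giapitzakis et al. (2026) study such identifiability when all noise levels are available. The best samplers have an additive error $e^{-L}$ and use a number of levels that grows with $L$ (Chen et al., 2026a,b; Wang & Zhang, 2026). For example, Wang & Zhang use $O(\sqrt d\,L^{5/2}+L^3)$ levels on a cube, where $\kappa\asymp d$. Xun & Price (2026) show that efficient sampling needs $\widetilde\Omega(\sqrt d)$ levels. These works solve an algorithmic problem that we do not address. For certification, we bound $D_F$ itself, allow zero additive error, and find the exact order of the number of levels as a function of $L$. Our lower bounds borrow from Xun & Price the idea of hiding a code's decoding threshold between levels. We sharpen that threshold using the frozen phase of the random energy model (Derrida, 1981).

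**Gaussian mixtures and martingale methods.** Jia et al. (2023) and Lee & Ma (2026) compare KL divergence with Hellinger distance for compactly supported mixing measures. By the identity of Verdú (2010), this is a continuous-time relative of our problem in which both occupancies are bounded. Our proof uses stochastic localization (Eldan, 2013) and an auxiliary submartingale in the manner of Burkholder (1984).

## 3 Preliminaries

### 3.1 State Occupancies

A policy $\pi$ in an episodic Markov decision process with states in $\mathbb R^d$ has a time-averaged state distribution $\rho_\pi$. The expert $\pi_E$ has occupancy $\rho_E$. All occupancies have finite second moments, whose size plays no role. The symbols $c_0,C$ denote positive universal constants that may change between lines.

### 3.2 Diffusion Schedules and Denoisers

At level $t\in\{1,\dots,T\}$, a state $s_0$ is diffused to $x_t=\alpha_ts_0+\sigma_t\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. We assume $\alpha_t,\sigma_t>0$, $\alpha_t^2+\sigma_t^2=1$, and $\alpha_t$ strictly decreasing. Fix a length $R>0$ and define

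$$\gamma_t=R^2\alpha_t^2/\sigma_t^2,\qquad \gamma_{T+1}=0,\qquad \kappa=\gamma_1,\qquad \Gamma=\max_{t\le T}(\gamma_t-\gamma_{t+1}).$$

A score field $s$ has the normalized denoiser $m(x,t)=(x+\sigma_t^2s(x,t))/(R\alpha_t)$. We write $m_\pi,m_E,m_\psi$ for the denoisers of the true scores $s_\pi,s_E$ and the network $s_\psi$. By Tweedie's formula, the first two are posterior means of $s_0/R$.

We assume one of two conditions.

**(A) Bounded expert.** The occupancy $\rho_E$ is supported in the centered ball of radius $R$, and $|m_\psi|\le1$.

**(B) Lipschitz expert denoiser.** Given an expert state plus isotropic Gaussian noise of any variance at least $\sigma_1^2/\alpha_1^2$, the posterior covariance of the state is at most $R^2I$. In addition, $|m_\psi-m_E|\le1/3$.

For a bounded expert, clipping the network enforces (A) and cannot increase its error. The covariance bound in (B) holds, for large enough $R$, for strongly log-concave experts and for compactly supported laws convolved with a Gaussian. The uniform error bound in (B) can be crude, since $R$ may be enlarged.

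Let $\mathcal B$ be the unit ball under (A), and the ball of radius $1/3$ around $m_E$ under (B). In both cases $\mathcal B$ contains $m_E$ and $m_\psi$.

### 3.3 The Fisher Divergence and the Game Value

For weights $\lambda_t>0$, put $\|f\|_\pi^2=\sum_t\lambda_t\mathbb E_\pi|f(x_t,t)|^2$ and

$$D_F(\rho_\pi\|\rho_E)=\|s_E-s_\pi\|_\pi^2,\qquad \epsilon_{\rm score}(\pi)=\|s_\psi-s_E\|_\pi,\qquad \epsilon_E=\epsilon_{\rm score}(\pi_E).$$

In terms of denoisers, $\|s-s'\|_\pi^2=\sum_tw_t\mathbb E_\pi|m-m'|^2$, where $w_t=\lambda_t\gamma_t/\sigma_t^2$. DGAIL uses the *uniform weights* $\lambda_t=1/T$. We also consider the *likelihood weights* $w_t=\gamma_t-\gamma_{t+1}$, a Riemann-sum form of the weighting of Kingma et al. (2021).

For discriminators $f\in\mathcal F$ that are square-integrable and permit integration by parts, the DGAIL objective is

$$\mathcal J_\psi(\pi,f)=\sum_t\lambda_t\mathbb E_\pi\big[2f^\top s_\psi+2\nabla\!\cdot\! f-|f|^2\big]=\|s_\psi-s_\pi\|_\pi^2-\|s_\psi-s_\pi-f\|_\pi^2. \tag{3}$$

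The last expression defines $\mathcal J_\psi$ for all square-integrable $f$. The game value is $G_\psi(\pi)=\sup_{f\in\mathcal F}\mathcal J_\psi(\pi,f)$. Its version with $M$ Hutchinson probes is $\widetilde G_{\psi,M}$. As in (1), $\epsilon_{\rm H}$ is a number such that, with probability at least $1-\delta$,

$$|\widetilde G_{\psi,M}(\pi)-G_\psi(\pi)|\le\epsilon_{\rm H}. \tag{4}$$

## 4 Method: Certification from the Expert-Side Error

### 4.1 Score Disagreement on the Overlap

Let $X=s_0/R$ and $Y_\gamma=\gamma X+B_\gamma$, where $B$ is an independent Brownian motion. Then $Y_{\gamma_t}$ has the law of a rescaled $x_t$, and we regard denoisers as functions of $Y$. For any $\gamma>0$, let $p,q$ be the densities of $Y_\gamma$ under the learner and the expert. Let $v=m_\pi-m_E$ be the difference of the posterior means. Define

$$V(\gamma)=\int\frac{pq}{p+q}|v|^2,\qquad \Delta(\gamma)=\frac12\int\frac{(p-q)^2}{p+q}.$$

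Thus $V$ measures score disagreement where the two laws overlap. At a scheduled level $\gamma=\gamma_t$, the least cost of fitting both denoisers at once is

$$\mathcal C_t=\int\min_{m\in\mathcal B}\big\{p\,|m-m_\pi|^2+q\,|m-m_E|^2\big\}.$$

Dropping either the constraint or the second term gives

$$\mathcal C_t\ge V(\gamma_t),\qquad \mathcal C_t\ge\mathbb E_\pi\operatorname{dist}(m_\pi,\mathcal B)^2. \tag{5}$$

The minimizer $m^\circ$ is the projection of $(pm_\pi+qm_E)/(p+q)$ onto $\mathcal B$. Let $s^\circ$ be the corresponding score field, and set $f^\circ=s^\circ-s_\pi$. Our discriminator error and total error are

$$\epsilon_\circ(\pi)^2=\big(\mathcal J_\psi(\pi,f^\circ)-G_\psi(\pi)\big)_+,\qquad \mathcal E(\pi)=G_\psi(\pi)+\epsilon_E^2+\epsilon_\circ(\pi)^2.$$

The error $\epsilon_\circ$ vanishes if $\mathcal F$ contains $f^\circ$, a field that does not depend on the network. By (3), it is also at most $\inf_{f\in\mathcal F}\|f-(s_\psi-s_\pi)\|_\pi$. For an exact network, this infimum is the error $\epsilon_{\mathcal F}$ in (1).

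The proof has three steps. First, the total error controls the fitting costs.

**Lemma 1.** $\sum_tw_t\mathcal C_t\le\mathcal E(\pi)$.

Second, disagreement at an unscheduled level remains visible at less noisy scheduled levels. This is the main step.

**Lemma 2.** *Let $0<u\le\gamma_t$, and under (B) assume also $\gamma_t-u\le1$. Then*

$$V(u)\le9e^{20(\gamma_t-u)}\mathcal C_t.$$

Third, learner mass can leave the overlap only by creating disagreement on it.

**Lemma 3.** *The function $\Delta$ is nondecreasing and $\Delta(\gamma)\le\frac12\int_0^\gamma V$. At $\gamma=\gamma_t$,*

$$\mathbb E_\pi|v|^2\le7\mathcal C_t+36\Delta(\gamma_t).$$

Appendix A proves all three lemmas.

### 4.2 The Schedule Constant

Let $k(z)=e^{-25z}$ under (A), and $k(z)=e^{-25z}\mathbf 1\{z\le1\}$ under (B). Define

$$W(u)=\sum_{t:\gamma_t\ge u}w_t,\qquad K=\sup_{0\le u\le\kappa}\ \frac{W(u)}{\sum_{t:\gamma_t\ge u}w_t\,k(\gamma_t-u)}\ \ge1. \tag{6}$$

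Under (B) we assume $\Gamma\le1$, so that $K$ is finite.

### 4.3 Theoretical Analysis

**Theorem 1 (Certificate).** *Under (A) or (B), every policy satisfies*

$$D_F(\rho_\pi\|\rho_E)\le40K\,\mathcal E(\pi).$$

*In particular, (2) holds with probability at least $1-\delta$.*

Because only $\epsilon_E$ appears, the theorem yields a rate in the number of demonstrations.

**Corollary 1 (Learned policy).** *Suppose $\pi_E\in\Pi$, the policy $\hat\pi$ minimizes $\widetilde G_{\psi,M}$ over $\Pi$ up to $\epsilon_{\rm opt}$, and (4) holds at $\hat\pi$ and $\pi_E$. Then*

$$D_F(\rho_{\hat\pi}\|\rho_E)\le40K\big(2\epsilon_E^2+\epsilon_\circ(\hat\pi)^2+2\epsilon_{\rm H}+\epsilon_{\rm opt}\big).$$

*Under (A), let $\mathcal G$ be a finite class of denoisers with values in the unit ball that contains $m_E$. Diffuse each of $N$ independent expert states to a level drawn with probabilities $w_t/W(0)$, and fit $m_\psi\in\mathcal G$ by least squares. Then $\epsilon_E^2\le38W(0)\log(|\mathcal G|/\delta)/N$ with probability at least $1-\delta$.*

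The same lemmas bound the imitation gap. Let $\bar\rho$ be the law of $s_0+(\sigma_1/\alpha_1)\varepsilon$ when $s_0\sim\rho$.

**Theorem 2 (Imitation gap).** *Under (A) or (B), put*

$$\epsilon_{\rm occ}=9e^{20\Gamma}\Big(\max_t\frac{\gamma_t-\gamma_{t+1}}{w_t}\Big)\mathcal E(\pi).$$

*For every policy and every measurable cost $c:\mathbb R^d\to[0,C_{\max}]$,*

$$\big|\mathbb E_{\bar\rho_\pi}c-\mathbb E_{\bar\rho_E}c\big|\le2\sqrt{\operatorname{Var}_{\bar\rho_E}(c)\,\epsilon_{\rm occ}}+C_{\max}\,\epsilon_{\rm occ}.$$

The maximum equals $1$ for likelihood weights and is at most $T$ for uniform weights. Smoothing is necessary in this generality, since two nearby point masses have small $D_F$ but are separated by a bounded cost. Appendix B contains the proofs of this subsection.

## 5 Validation by Lower Bounds

### 5.1 The Best Constant

Fix a schedule and weights. Let $\Lambda^\star$ be the least constant such that $D_F\le\Lambda^\star\mathcal E$ for all instances satisfying (A), in all dimensions.

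**Theorem 3.** *For every schedule and all weights,*

$$c_0\sup_{0\le u\le\kappa}\frac{W(u)}{\sum_tw_te^{-|\gamma_t-u|/8}}\ \le\ \Lambda^\star\ \le\ 40K.$$

*The lower bound holds already with horizon two, dimension $O((1+\kappa)^3)$, all states in the ball of radius $R$, and $s_\psi=s_\pi$.*

**Corollary 2.** *Let $\kappa\ge1$.*

1. *For likelihood weights, $c_0\max\{\kappa,e^{\Gamma/16}\}\le\Lambda^\star\le C\kappa e^{25\Gamma}$. In particular, $\Lambda^\star=\Theta(\kappa)$ if $\Gamma\le1$.*
2. *For uniform weights, $c_0T^{-1}e^{\Gamma/16}\le\Lambda^\star\le CT\kappa^2e^{25\Gamma}$.*
3. *Under (B), likelihood weights with $\Gamma\le1/2$ give $K\le C\kappa$.*

Both results are proved in Appendix C.

### 5.2 The Number of Noise Levels

Fix $\nu\ge4$. Let $T^\star(\kappa,L)$ be the least number of levels in a schedule with $\gamma_1=\kappa$ and likelihood weights for which

$$D_F(\rho_\pi\|\rho_E)\le\kappa^\nu\big(\mathcal E(\pi)+e^{-L}\big). \tag{7}$$

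We require (7) in all dimensions, whenever all states lie in the ball of radius $R$ and $|m_\psi|\le1$.

**Theorem 4.** *For sufficiently large $\kappa$ and all $C_\nu\log\kappa\le L\le\infty$,*

$$T^\star(\kappa,L)=\Theta_\nu\left(\frac{\sqrt{\kappa\min\{L,\kappa\}}}{\log\kappa}\right).$$

Thus order $\sqrt{\kappa/\log\kappa}$ levels suffice at inverse-polynomial accuracy, while zero additive error requires order $\kappa/\log\kappa$. Appendix D gives the proof.

### 5.3 Necessity of the Other Changes

The following examples take $d=R=1$. They use point masses, which are limits of occupancies as the horizon grows.

**Some restriction on the network is needed.** Let $\rho_E=\delta_0$ and $\rho_\pi=\delta_z$, and let $s_\psi$ be the score of their equal mixture. Since $pq/(p+q)\le\sqrt{pq}$,

$$\|s_\psi-s_\pi\|_\pi^2+\epsilon_E^2=\sum_tw_tV(\gamma_t)\le\sum_tw_tz^2e^{-\gamma_tz^2/8}.$$

This tends to zero as $z\to\infty$, while $D_F=W(0)z^2$ diverges.

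**The unit coefficient and the error $\epsilon_{\mathcal F}$ cannot be kept.** Let $\rho_\pi=\delta_0$ and $\rho_E=\delta_1$ with likelihood weights, so that $D_F=\kappa$. Set $m_\psi=1$ at levels with $\gamma_t\le u$, and $m_\psi=\mathbf 1\{q\ge p\}$ at the others. Then

$$\epsilon_E^2\le\kappa e^{-u/8},\qquad \|s_\psi-s_\pi\|_\pi^2\le u+\kappa e^{-u/8}.$$

Take $u$ to be a large multiple of $\log\kappa$. Every game value is then at most $O(\log\kappa)$, and $\epsilon_E^2$ is below any prescribed power of $1/\kappa$. Hence a polynomial coefficient on $\epsilon_E^2$ forces a coefficient $\Omega(\kappa/\log\kappa)$ on the game value.

Moreover, $\mathcal J_\psi(\pi,s_E-s_\pi)=2\|s_\psi-s_\pi\|_\pi^2-\kappa<0$ for large $\kappa$. The class $\mathcal F=\{0,s_E-s_\pi\}$ therefore has $G_\psi=\epsilon_{\mathcal F}=0$, although $D_F=\kappa$.

## 6 Conclusion

The DGAIL game value certifies the true diffusion Fisher divergence without requiring a small score error on the learner's states. The price is a factor governed by the range and spacing of the signal-to-noise ratios.

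This factor is impractically large for the standard linear DDPM schedule, whose first gap is about $\kappa/2$. There, (1) remains preferable if the learner-side error is known to be small. Corollary 2 shows that a dimension-free expert-side certificate without additive error needs a finer schedule. We have not determined the exact exponential rate between $1/16$ and $25$, or the best constant when the dimension is small relative to $\kappa$.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Fix a level and a point, and let $h(m)=p|m-m_\pi|^2+q|m-m_E|^2$. The point $m^\circ$ minimizes this quadratic over the convex set $\mathcal B$, which contains $m_\psi$. Hence

$$h(m_\psi)\ge h(m^\circ)+(p+q)|m_\psi-m^\circ|^2.$$

By (3),

$$\mathcal E(\pi)\ge\mathcal J_\psi(\pi,f^\circ)+\epsilon_E^2=\sum_tw_t\int\big[h(m_\psi)-p|m_\psi-m^\circ|^2\big]\ge\sum_tw_t\mathcal C_t.\qquad\blacksquare$$

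### A.2 Dynamics under the Learner

For either law of $X$, the function $Z(\gamma,y)=\mathbb E\,e^{X\cdot y-\gamma|X|^2/2}$ is smooth and positive for $\gamma>0$, and solves $\partial_\gamma Z+\frac12\operatorname{tr}\nabla^2Z=0$. The posterior mean and covariance are $m=\nabla\log Z$ and $\Sigma=\nabla m$, and $p/q=Z_\pi/Z_E$. Both (A) and (B) give $0\preceq\Sigma_E\preceq I$ for $\gamma\le\kappa$.

In the rest of this appendix, $X$ is drawn from the learner. The innovations theorem (Fujisaki et al., 1972) states that $dY=m_\pi\,d\gamma+d\widetilde B$, where $\widetilde B$ is a Brownian motion in the filtration of $Y$. Put

$$S=\Sigma_\pi-\Sigma_E,\qquad r=|v|^2,\qquad \omega=\frac q{p+q}.$$

Itô's formula gives

$$dm_\pi=\Sigma_\pi\,d\widetilde B,\qquad dv=S\,d\widetilde B-\Sigma_Ev\,d\gamma,\qquad d\log\frac pq=v\cdot d\widetilde B+\frac r2\,d\gamma,$$

and consequently

$$\begin{aligned}dr&=2(Sv)\cdot d\widetilde B+\big(\|S\|_F^2-2v^\top\Sigma_Ev\big)d\gamma,\\ d\omega&=-\omega(1-\omega)\,v\cdot d\widetilde B-\omega^2(1-\omega)r\,d\gamma.\end{aligned}\tag{8}$$

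Note that $V=\mathbb E[\omega r]$. We truncate $r$ using

$$\chi(r)=\begin{cases}r,&r\le9,\\18-81/r,&r>9.\end{cases}$$

This function satisfies

$$0\le\chi(r)\le\min\{r,18\},\qquad r-\chi(r)=\frac{(r-9)_+^2}{r}\le4(\sqrt r-2)_+^2. \tag{9}$$

Itô's formula holds for a $C^1$ function with Lipschitz derivative applied to a real continuous semimartingale, with any version of the second derivative (Revuz & Yor, 1999, Chapter VI). We use it for $\chi$ and for $z\mapsto(\sqrt z-1)_+^2$. Write $\mathcal D$ for the drift of a process.

### A.3 Proof of Lemma 2

The learner's covariance $\Sigma_\pi$ may be arbitrarily large. We construct a process in which its contributions cancel.

**Step 1: the overlap term.** By (8),

$$\mathcal D(\omega\chi)=\omega\Big[\chi'\big(\|S\|_F^2-2v^\top\Sigma_Ev-2(1-\omega)v^\top Sv\big)+2\chi''|Sv|^2-\omega(1-\omega)r\chi\Big].$$

Since $\|S\|_F^2-2r\|S\|_{\rm op}\ge-r^2$ and $\Sigma_E\preceq I$,

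$$\mathcal D(\omega\chi)\ge-\omega\Big[\chi'(r)(r^2+2r)+2r|\chi''(r)|\,\|S\|_{\rm op}^2+\tfrac14r\chi(r)\Big].$$

For $r>9$ we have $\chi'=81/r^2$ and $\chi''=-162/r^3$. Thus

$$\mathcal D(\omega\chi)\ge\begin{cases}-14\,\omega\chi,&r\le9,\\-99-4\|S\|_{\rm op}^2-\frac92r,&r>9.\end{cases}\tag{10}$$

**Step 2: the compensating term.** For $\gamma\in[u,\gamma_t]$, put $\beta=\frac13e^{\gamma_t-\gamma}$ and

$$\zeta=(|m_\pi|-1)_+^2\ \text{ under (A)},\qquad \zeta=(|v|-\beta)_+^2\ \text{ under (B)}.$$

Under (B) we have $\beta\le e/3<1$. In both cases $\zeta\ge(\sqrt r-2)_+^2$, and $\zeta=\operatorname{dist}(m_\pi,\mathcal B)^2$ at $\gamma=\gamma_t$. We claim that

$$\mathcal D\zeta\ge-2\zeta+\tfrac12\big(\|S\|_{\rm op}^2-1\big)\mathbf 1\{r>9\}. \tag{11}$$

For any $b>0$, the function $z\mapsto(|z|-b)_+^2$ is convex. Outside the ball of radius $b$, its Hessian has eigenvalues $2$ and $2(1-b/|z|)$. The Hessian is therefore at least $I$ when $|z|\ge2b$.

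Under (A), $m_\pi$ is a martingale, so $\mathcal D\zeta\ge0$. If $r>9$, then $|m_\pi|>2$ and $\mathcal D\zeta\ge\frac12\|\Sigma_\pi\|_F^2$. Both covariances are positive semidefinite, so $\|S\|_{\rm op}\le\max\{\|\Sigma_\pi\|_{\rm op},1\}$. This gives (11).

Under (B), the second-order term is nonnegative, and it is at least $\frac12\|S\|_F^2$ when $r>9$. Since $\beta'=-\beta$, the first-order term is

$$2(|v|-\beta)_+\big(\beta-v^\top\Sigma_Ev/|v|\big)\ge-2\zeta.$$

This again gives (11).

**Step 3: cancellation.** Let $\Psi=\omega\chi(r)+8\zeta$. If $r\le9$, then (10) and (11) give $\mathcal D\Psi\ge-14\Psi$. If $r>9$, then $\zeta\ge r/9\ge1$ and the terms in $S$ cancel:

$$\mathcal D\Psi\ge-103-\tfrac92r-16\zeta\ge-160\zeta\ge-20\Psi.$$

Hence $e^{20\gamma}\Psi_\gamma$ is a local submartingale on $[u,\gamma_t]$.

Its supremum is integrable. Indeed, $\sup_\gamma|m_\pi|^2$ is integrable by Doob's inequality. Also $|m_E(\gamma,Y_\gamma)|\le|m_E(\gamma,0)|+|Y_\gamma|$, and the first term is bounded on $[u,\gamma_t]$. The process is therefore a submartingale.

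By (9), $\omega r\le\Psi$. By (5), $\mathbb E\Psi_{\gamma_t}\le9\mathcal C_t$. We conclude that

$$V(u)\le\mathbb E\Psi_u\le e^{20(\gamma_t-u)}\mathbb E\Psi_{\gamma_t}\le9e^{20(\gamma_t-u)}\mathcal C_t.\qquad\blacksquare$$

### A.4 Proof of Lemma 3

We have $\Delta=1-2\mathbb E\omega$. Also $\Delta(0+)=0$, since both laws of $Y_\gamma/\sqrt\gamma$ converge to $\mathcal N(0,I)$ in total variation. The process $\omega$ is bounded and its drift has a fixed sign. Localizing (8) and passing to the limit gives

$$\Delta(\gamma)=2\int_0^\gamma\mathbb E[\omega^2(1-\omega)r]\,du\le\frac12\int_0^\gamma V(u)\,du.$$

This also proves monotonicity.

At $\gamma_t$, (5) and (9) give $\mathbb Er\le\int p\chi+4\mathcal C_t$. The pointwise inequality

$$p\le\frac{3pq+(p-q)^2}{p+q}$$

and $\chi\le\min\{r,18\}$ give $\int p\chi\le3V(\gamma_t)+36\Delta(\gamma_t)$. A final use of (5) completes the proof. ∎

## B Proofs of Theorems 1 and 2 and Corollary 1

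### B.1 Proof of Theorem 1

Multiply the bound of Lemma 3 by $w_t$ and sum:

$$D_F\le7\sum_tw_t\mathcal C_t+18\int_0^\kappa V(u)W(u)\,du.$$

By (6) and Lemma 2,

$$\int_0^\kappa VW\le K\sum_tw_t\int_0^{\gamma_t}V(u)k(\gamma_t-u)\,du\le9K\sum_tw_t\mathcal C_t\int_0^\infty e^{-5z}\,dz.$$

Lemma 1 now gives $D_F\le(7+\frac{162}5K)\mathcal E\le40K\mathcal E$. Inequality (2) follows from (4). ∎

### B.2 Proof of Corollary 1

By (3), $G_\psi(\pi_E)\le\epsilon_E^2$. Two uses of (4) give $G_\psi(\hat\pi)\le\epsilon_E^2+2\epsilon_{\rm H}+\epsilon_{\rm opt}$. The first claim follows from Theorem 1.

For the second we use the standard least-squares argument. For $m\in\mathcal G$, let $\ell_m=|m-X|^2-|m_E-X|^2$. Its mean is $e_m=\mathbb E|m-m_E|^2$, and it satisfies $|\ell_m|\le4$ and $\mathbb E\ell_m^2\le16e_m$. By Bernstein's inequality, its empirical mean is nonpositive with probability at most $e^{-Ne_m/38}$. A union bound gives $e_{m_\psi}\le38\log(|\mathcal G|/\delta)/N$ with probability at least $1-\delta$. Finally, $\epsilon_E^2=W(0)e_{m_\psi}$. ∎

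### B.3 Proof of Theorem 2

At $\gamma=\kappa$, the densities $p,q$ are a common rescaling of $\bar\rho_\pi,\bar\rho_E$. Lemmas 1–3 give

$$\int(\sqrt p-\sqrt q)^2\le2\Delta(\kappa)\le\sum_t\int_{\gamma_{t+1}}^{\gamma_t}V\le9e^{20\Gamma}\sum_t(\gamma_t-\gamma_{t+1})\mathcal C_t\le\epsilon_{\rm occ}.$$

Integrate the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ against the cost minus its expert mean. Cauchy–Schwarz bounds the first term by $2\sqrt{\operatorname{Var}_{\bar\rho_E}(c)\epsilon_{\rm occ}}$ in absolute value. The second is at most $C_{\max}\epsilon_{\rm occ}$ in absolute value. ∎

## C Proofs of Theorem 3 and Corollary 2

### C.1 The Hard Instances

Rescale so that $R=1$. Let $\rho_E$ be uniform on unit vectors $z_1,\dots,z_n$. For $\mu\in[1/n,1]$, let

$$\rho_\pi=\frac{\rho_E+\mu\delta_0}{1+\mu}.$$

These occupancies arise with horizon two. The initial state has law $\rho_E$, and the action selects the next state. The expert draws it from $\rho_E$. The learner selects $0$ with probability $2\mu/(1+\mu)$ and otherwise acts like the expert.

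Take $s_\psi=s_\pi$. Then (A) holds, and (3) gives $\mathcal E(\pi)\le\epsilon_E^2=\sum_tw_t\mathbb E_E|v|^2$ for every class $\mathcal F$.

Write $a=\sqrt\gamma$, let $\xi\sim\mathcal N(0,I)$, and put

$$\xi_i=z_i\cdot\xi,\qquad \xi_\star=\max_i\xi_i,\qquad \Xi_a=\frac1{n\mu}\sum_ie^{a\xi_i-a^2/2}.$$

Relative to the standard Gaussian, $Y_\gamma/a$ has density $\mu\Xi_a$ under the expert and $\mu(1+\Xi_a)/(1+\mu)$ under the learner. Also $v=-m_E/(1+\Xi_a)$. Therefore

$$\mathbb E_\pi|v|^2=\frac\mu{1+\mu}\mathbb E\frac{|m_E|^2}{1+\Xi_a},\qquad \mathbb E_E|v|^2\le\mu\,\mathbb E\min\Big\{\Xi_a,\frac1{1+\Xi_a}\Big\}. \tag{12}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We use two standard facts: $e^{x^2/2}\bar\Phi(x)$ is decreasing, and $\varphi(x)/(2x)\le\bar\Phi(x)\le\varphi(x)/x$ for $x\ge1$.

**Lemma 4.** *Let $b$ exceed a universal constant $b_0$, and let $n=\lceil1/\bar\Phi(b)\rceil$. The vectors $z_i$ can be chosen in dimension $\lceil6b^6\rceil$ so that, for every $\mu\in[1/n,1]$:*

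1. *$\mathbb E(1+\Xi_a)^{-1}$ is nondecreasing in $a$, and is at most $Cn\mu e^{a^2/2-ab}$ for $a\le2b$.*
2. *$\mathbb E_\pi|v|^2\ge c_0\mu$ for all $a\ge2b$.*

*Proof.* For large $b$, we have $1\le n\bar\Phi(b)\le2$ and $e^{b^2/2}\le n\le e^{b^2}$. By Hoeffding's inequality, two independent normalized random sign vectors have inner product above $b^{-2}$ in absolute value with probability at most $2e^{-3b^2}$. A union bound gives vectors with $|z_i\cdot z_j|\le b^{-2}$ for all $i\ne j$.

We first show that

$$\mathbb E\,e^{2b(b-\xi_\star)_+}\le C. \tag{13}$$

Let $g_0,\dots,g_n$ be independent standard normals and $g_\star=\max_{i\ge1}g_i$. For $0\le x\le b$,

$$\Pr(g_\star\le b-x)\le e^{-n\bar\Phi(b-x)}\le\exp(-e^{bx/2}).$$

Also $\mathbb E[e^{2b(b-g_\star)};g_\star<0]\le2^{1-n}e^{4b^2}\le C$. Together these prove (13) with $g_\star$ in place of $\xi_\star$.

Slepian's inequality (1962) says that increasing the correlations of a centered Gaussian vector with unit variances stochastically decreases its maximum. Thus $\xi_\star$ stochastically dominates $\sqrt{1-b^{-2}}\,g_\star+g_0/b$. The latter variable is at least $b-(b-g_\star)_+-(1+|g_0|)/b$. Independence of $g_0$ and $g_\star$ gives (13).

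For part 1, use $1/\Xi_a\le n\mu e^{a^2/2-a\xi_\star}$ and (13). Monotonicity follows from Jensen's inequality, because $\sum_ie^{z_i\cdot B_\gamma-\gamma/2}$ is a martingale.

For part 2, (13) and a union bound give, for $x>0$,

$$\Pr(\xi_\star<b-x/b)\le Ce^{-2x},\qquad \Pr(\xi_\star>b+x/b)\le2e^{-x}.$$

Fix a universal $x$ that makes both bounds at most $1/4$. Put $\Xi_a'=n\mu\Xi_a\ge\Xi_a$. For large $b$,

$$\mathbb E[\Xi'_{2b};\,\xi_\star\le b+x/b]\le n\bar\Phi(b-x/b)\le8e^x.$$

Hence, with probability at least $1/4$, both $|\xi_\star-b|\le x/b$ and $\Xi'_{2b}\le32e^x$.

On this event, every summand of $\Xi'_a$ decreases for $a\ge2b$, so $\Xi_a\le32e^x$. The largest weight of the expert posterior is at least $\theta=e^{-3x}/32$ at $a=2b$, and this weight is nondecreasing in $a$. Projecting $m_E$ onto the corresponding $z_i$ gives $|m_E|\ge\theta-b^{-2}\ge\theta/2$. Now apply (12). ∎

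### C.2 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, it suffices to find, for each $u\in[0,\kappa]$, an instance with

$$\mathbb E_\pi|v|^2\ge c_0\mu\quad(\gamma\ge u),\qquad \mathbb E_E|v|^2\le C\mu e^{-|\gamma-u|/8}\quad(\gamma>0). \tag{14}$$

If $u\le4b_0^2$, take $n=\mu=1$. Then $|m_E|=1$ and $\mathbb E(1+\Xi_a)^{-1}\ge1/2$ by Jensen's inequality. Also $\mathbb E\min\{\Xi_a,1\}\le\mathbb E\sqrt{\Xi_a}=e^{-\gamma/8}$. Since $u$ is bounded, (12) gives (14).

Otherwise use Lemma 4 with $b=\sqrt u/2$ and $\mu=1/n$. Part 2 is the first inequality in (14). For the second, consider three ranges.

For $a\ge2b$,

$$\mathbb E\min\{\Xi_a,1\}\le n\,\mathbb E\min\{e^{a\xi_1-a^2/2},1\}=2n\bar\Phi(a/2)\le4e^{-(\gamma-u)/8}.$$

For $b\le a\le2b$, part 1 gives

$$\mathbb E(1+\Xi_a)^{-1}\le Ce^{-a(2b-a)/2}\le Ce^{-(u-\gamma)/8}.$$

For $a\le b$, monotonicity bounds the same expectation by $Ce^{-b^2/2}=Ce^{-u/8}$. Together with (12), these bounds prove (14). ∎

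### C.3 Proof of Corollary 2

**Part 1.** Given $u$, let $j$ be the last index with $\gamma_j\ge u$. Then $z:=W(u)=\kappa-\gamma_{j+1}$. The denominator in (6) is at least

$$e^{-25\Gamma}\int_0^ze^{-25x}\,dx\ge e^{-25\Gamma}\frac z{1+25z}.$$

Thus $K\le(1+25\kappa)e^{25\Gamma}$.

In Theorem 3, the choice $u=0$ gives $\Lambda^\star\ge c_0\kappa$, since $\sum_tw_te^{-\gamma_t/8}\le8$. This suffices if $\Gamma<1$. Otherwise take $u$ at the midpoint of the largest gap, so that $W(u)\ge\Gamma$. Every level is at distance at least $\Gamma/2$ from $u$, and each interval of length $\Gamma$ carries weight at most $2\Gamma$. Summing a geometric series bounds the denominator by $C\Gamma e^{-\Gamma/16}$.

**Part 2.** Here $w_t=\gamma_t(1+\gamma_t/R^2)/T$ decreases in $t$, so $w_1\le W(u)\le Tw_1$. The midpoint of the largest gap gives the lower bound. For the upper bound, let $j$ be the last index with $\gamma_j\ge\max\{u,1\}$. Then $\gamma_j-u\le\Gamma+1$ and $w_1/w_j\le\kappa^2$. Keep only this term in the denominator of (6).

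**Part 3.** The levels in $[u,u+1]$ have total weight at least $\min\{W(u),1/2\}$. Hence $K\le2e^{25}\kappa$. ∎

## D Proof of Theorem 4

### D.1 Upper Bound

If $L\ge\kappa$, take $T=\lceil25\kappa/\log\kappa\rceil$ with equal gaps $\gamma_t-\gamma_{t+1}$. Corollary 2 gives $D_F\le C\kappa^2\mathcal E$, which implies (7).

Suppose $\log\kappa\le L\le\kappa$. Take

$$T=\big\lceil\sqrt{\kappa L}/\log\kappa\big\rceil,\qquad g=\sqrt\kappa/T,\qquad \sqrt{\gamma_t}=g(T+1-t).$$

Draw $X$ from the equal mixture of the two normalized occupancies. The process $U_\gamma=\frac{p-q}{p+q}(Y_\gamma)$ is the posterior mean of the component's $\pm1$ label. It is thus a martingale, and $\mathbb EU_\gamma^2=\Delta(\gamma)$.

Fix $t$, put $a=\sqrt{\gamma_t}$, and write $U_{\gamma_t}=\eta(aX+\xi)$ with $\xi=B_{\gamma_t}/a$. Since $|\nabla\eta|=2a\omega(1-\omega)|v|$,

$$J:=\mathbb E|\nabla\eta(aX+\xi)|^2\le\tfrac12\gamma_tV(\gamma_t).$$

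The normalized observation at the next level is $(a-g)X+\xi'$, where $\xi'$ is standard normal and independent of $X$. For $t=T$, take $\xi'$ independent of everything. Conditional expectation minimizes squared error, so

$$\Delta(\gamma_t)-\Delta(\gamma_{t+1})\le\mathbb E\big[\eta(aX+\xi)-\eta((a-g)X+\xi')\big]^2.$$

We split the difference at $\eta(aX+\xi')$. The Gaussian Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbb E|\nabla h(\xi)|^2$, applied conditionally on $X$, bounds the mean square of the first part by $4J$.

The second part is $\int_0^gX\cdot\nabla\eta(aX+\xi'-xX)\,dx$. The event $X\cdot\xi'\ge-\sqrt{2L}$ fails with probability at most $e^{-L}$. On this event, the conditional density of $\xi'-xX$ relative to the standard Gaussian is

$$e^{-xX\cdot\xi'+x^2|X|^2/2}\le e^{g\sqrt{2L}+g^2/2}.$$

Cauchy–Schwarz and $|\eta|\le1$ bound the mean square of the second part by $g^2e^{g\sqrt{2L}+g^2/2}J+4e^{-L}$.

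We have $\gamma_t\le Tw_t$. Summing over $t$ and using (5) and Lemma 1 gives

$$\Delta(\kappa)\le\big(4+g^2e^{g\sqrt{2L}+g^2/2}\big)T\mathcal E+8Te^{-L}.$$

Lemma 3 gives $D_F\le7\mathcal E+36\kappa\Delta(\kappa)$. Finally, $T\le\kappa$ and $g\le\log\kappa/\sqrt L$. Thus $g^2\le\log\kappa$ and the exponential is at most $\kappa^{\sqrt2+1/2}$. Since $\sqrt2+1/2<2$, inequality (7) holds for large $\kappa$.

### D.2 Lower Bound

Decreasing $L$ weakens (7), so we may assume $L\le\kappa$. For any schedule with $T$ levels, there is a point $a_\star\in[\sqrt\kappa/4,\sqrt\kappa/3]$ at distance at least $g=\sqrt\kappa/(24T)$ from every $\sqrt{\gamma_t}$. Use the instance of Lemma 4 with

$$\ell=\sqrt L/8,\qquad b=a_\star-\ell,\qquad \mu=e^{(b^2-\ell^2)/2}/n.$$

For large $\kappa$, we have $1\le\ell\le b$ and $\sqrt\kappa/8\le b\le\sqrt\kappa/3$. Hence $\mu\in[1/n,1]$ and $\mu\ge c_0e^{-L/128}/\sqrt\kappa$. Part 2 of Lemma 4 gives

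$$D_F\ge c_0\mu W(4b^2)\ge c_0\mu\kappa/2.$$

Put $\tau(a)=((a-b)^2-\ell^2)/2$, so that $\Xi_a=\sum_ie^{a(\xi_i-b)-\tau(a)}$. For $a\le a_\star-g$, apply part 1 of Lemma 4 at $a_\star-\min\{g,\ell\}$ to get

$$\mathbb E(1+\Xi_a)^{-1}\le Ce^{-\ell\min\{g,\ell\}/2}.$$

For $a_\star+g\le a\le\sqrt\kappa$, we have $\tau(a)\ge\ell g$ and $b/a\ge1/8$. Using $\varphi(b+x)\le\varphi(b)e^{-bx}$ and $n\varphi(b)\le4b$,

$$\mathbb E\min\{\Xi_a,1\}\le4b\int_{\mathbb R}e^{-bx}\min\{1,e^{ax-\tau(a)}\}\,dx=\frac{4a}{a-b}e^{-b\tau(a)/a}\le4\sqrt\kappa\,e^{-\ell g/8}.$$

By (12), $\mathcal E\le C\mu\kappa^{3/2}e^{-\ell\min\{g,\ell\}/8}$. Substituting into (7) and dividing by $\mu\kappa$ gives

$$c_0\le C\kappa^{\nu+1/2}\big(e^{-\ell g/8}+e^{-L/512}\big).$$

When $L\ge C_\nu\log\kappa$, the second term contributes at most $c_0/2$. Therefore $\ell g=O_\nu(\log\kappa)$. Since $\ell g=\sqrt{\kappa L}/(192T)$, we obtain $T=\Omega_\nu(\sqrt{\kappa L}/\log\kappa)$. ∎
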